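# The Wideband Slope of $k$ Bits With Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wideband slope measures how much bandwidth is needed to operate near the minimum energy per bit. For the Gaussian channel it equals 2. Both this value and its finite-blocklength version, due to Yang, Collins, Durisi, Polyanskiy, and Poor, are obtained by letting the number $k$ of information bits grow. With noiseless feedback and an expected energy constraint, a single bit already attains $-1.59$ dB, so one can ask for the slope at a *fixed* $k$.

This paper determines that slope for the real Gaussian channel with feedback after every use and a deterministic blocklength $n$. The minimum expected energy exceeds its infinite-bandwidth limit by $J/(2n)+o(1/n)$, where $J$ is the value of a control problem for martingales in the probability simplex.

In the limit of vanishing error probability, the slope is positive and strictly smaller than 2 for every $k$. For one bit it is given by a scalar boundary-value problem and is numerically $0.71$. For large $k$ it equals $2-\frac{c}{2\ln^2 2}\frac{\ln k}{k^2}+O(k^{-2})$, where $c\approx31.07$ comes from the same boundary-value problem. For a fixed error probability $\epsilon>0$, the slope tends instead to $2/(1-\epsilon)$.

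**Index Terms.** Wideband slope, feedback, minimum energy per bit, golden formula, finite-blocklength regime.

## I. Introduction

### A. Background

Reliable communication over the additive white Gaussian noise (AWGN) channel requires an energy per bit of at least $N_0\ln2$, and this limit is approached only as the spectral efficiency $R$ vanishes. Verdú [1] quantified the approach by the expansion

$$10\log_{10}\frac{E_b^*(R)}{N_0}=10\log_{10}\frac{E_b}{N_0}_{\min}+\frac{R}{S_0}10\log_{10}2+o(R).\tag{1}$$

The *wideband slope* $S_0$ equals 2 for the AWGN channel. At a given small excess energy, the required bandwidth is proportional to $1/S_0$.

Yang *et al.* [2] used their $\beta\beta$ bounds to extend (1) to the minimum energy per bit $E_b^*(k,\epsilon,R)$ needed to send $k$ bits with error probability $\epsilon$. They found that, as $k\to\infty$ and $R\to0$, the line (1) is shifted by a term of order $1/\sqrt k$ and keeps its slope. Without feedback, the limit $k\to\infty$ cannot be avoided. Indeed, $2^k$ codewords span at most $2^k$ dimensions, so for fixed $k$ the energy is constant at all small $R$. That constant also diverges as $\epsilon\to0$.

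Feedback changes this picture. Polyanskiy, Poor, and Verdú [3] showed that, with noiseless feedback and unlimited bandwidth, one bit can be sent without error at an expected energy of $-1.59$ dB. We ask for the next term: *what is the wideband slope of $k$ bits with feedback?*

We consider the real channel

$$Y_j=X_j+Z_j,\qquad j=1,\dots,n,\tag{2}$$

with independent $Z_j\sim\mathcal N(0,1)$, so that $N_0=2$. The message $W$ is uniform on $\{1,\dots,M\}$, and the terminals share a random variable $U$ independent of $(W,Z^n)$. An $(n,M,\epsilon)$ feedback code has inputs $X_j=f_j(W,U,Y^{j-1})$ and a decision $\hat W=g(U,Y^n)$ with $P_e\triangleq\mathbb P[\hat W\ne W]\le\epsilon$. Its energy is $\mathsf E\triangleq\sum_j\mathbb E[X_j^2]$, and $E^*(n,M,\epsilon)$ is the infimum of $\mathsf E$ over such codes.

We set $k=\log_2M$ and $E_b^*=E^*/k$. To match the units of [1], [2], we count two real channel uses as one complex use, so that $R=2k/n$.

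### B. The Slope of a Fixed Number of Bits

We prove that, for fixed $M$ and $0<\epsilon<1-1/M$,

$$E^*(n,M,\epsilon)=2d(\epsilon)+\frac{J(M,\epsilon)}{2n}+o\Big(\frac1n\Big).\tag{3}$$

Here $d(\epsilon)$ is the mutual information required by Fano's inequality. The constant $J(M,\epsilon)$ is the least mean-square power with which the receiver's posterior can be driven to a decision in unit time. The expansion also holds, with $\epsilon=0$ on the right-hand side, when the error probability is $n^{-\xi}$ with $\xi>1$.

For vanishing error probability, the capacity formula would predict $J=4\ln^2M$. We show that this value is not attained for any $M$. We compute $J(2,0)$, and we prove that

$$J(M,0)=4\ln^2M+c\ln\ln M+O(1),\qquad M\to\infty,\tag{4}$$

with an explicit constant $c$. Thus, close to $-1.59$ dB, one bit needs about $2.8$ times the bandwidth predicted by capacity. For $k$ bits the relative excess is of order $(\ln k)/k^2$.

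### C. Notation

Entropies are in nats, $h$ is the binary entropy function, and $L\triangleq\ln M$. The uniform distribution on the messages is $u$. For $0\le\epsilon<1-1/M$, let

$$\epsilon'\triangleq\frac{\epsilon}{M-1},\qquad\kappa\triangleq1-M\epsilon',\qquad d(\epsilon)\triangleq L-h(\epsilon)-\epsilon\ln(M-1).$$

Let $a_i$ be the distribution with mass $1-\epsilon$ on $i$ and mass $\epsilon'$ on every other message. Then $H(a_i)=L-d(\epsilon)$. The $a_i$ are the vertices of the simplex $\Delta_\epsilon$ of distributions whose masses are all at least $\epsilon'$.

Writing $p=\epsilon'\mathbf 1+\kappa b$ defines the barycentric coordinates $b$ of $p$, and we put $\rho_\epsilon(p)\triangleq1-\max_ib_i$. The Euclidean norm is $\|\cdot\|$, and $x^+=\max\{x,0\}$.

## II. The Energy–Bandwidth Expansion

A *strategy* from $p\in\Delta_\epsilon$ is a martingale

$$\nu_t=p+\int_0^t\sigma_s\,dB_s,\qquad0\le t\le1,$$

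that stays in $\Delta_\epsilon$ and ends at a vertex. Here $B$ is a scalar Brownian motion on an arbitrary filtered space, and $\sigma$ is progressively measurable with values in $\mathbb R^M$. The *power* and the *cost* of $\nu$ are

$$P_t\triangleq\sum_{i:\,\nu_{t,i}>0}\frac{\sigma_{t,i}^2}{\nu_{t,i}}\qquad\text{and}\qquad\mathbb E\int_0^1P_t^2\,dt.$$

Let $J(M,\epsilon)$ be the infimum of the cost over all strategies from $u$. It is finite by Theorem 3 below.

**Theorem 1.** *Fix $M\ge2$ and let $n\to\infty$.*

*(a) For every fixed $0<\epsilon<1-1/M$, the expansion (3) holds.*

*(b) For every fixed $\xi>1$,*

$$E^*(n,M,n^{-\xi})=2L+\frac{J(M,0)}{2n}+o\Big(\frac1n\Big).$$

*Equivalently, (1) holds at fixed $k$, with $\frac{E_b}{N_0}_{\min}=d(\epsilon)/k$ and with slope*

$$S_0(k,\epsilon)=\frac{8L\,d(\epsilon)}{J(M,\epsilon)},\tag{5}$$

*where $\epsilon=0$ in case (b).*

*Proof:* See Appendix I. ∎

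*Remark 1.* Common randomness is not needed. One silent channel use gives both terminals a Gaussian variable from which $U$ can be generated, and losing one use does not affect the expansion.

The origin of (3) is the golden formula, applied as in [1], [2] with the output distribution of the silent input:

$$\mathsf E=2I(W;Y^n|U)+2D\big(P_{Y^n|U}\,\|\,\mathcal N(0,\mathsf I_n)\,|\,P_U\big).\tag{6}$$

The first term is at least $2d(\epsilon)$, and equality forces the final posterior to be a vertex of $\Delta_\epsilon$. A weak centered symbol with conditional power $P/n$ contributes about $P^2/(2n^2)$ to the second term. That term would be smallest at constant power. However, a transmitter that must reach a vertex by a deadline has to react to the noise, and $J$ measures the price of doing so.

We shall use three elementary properties of strategies. The last two also apply to martingales that do not end at a vertex.

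*1) Entropy.* By Itô's formula, applied to each coordinate until it is absorbed at zero, $H(\nu_t)$ has drift $-P_t/2$. Hence

$$\mathbb E\Big[\int_t^1P_s\,ds\,\Big|\,\mathcal F_t\Big]=2\big(H(\nu_t)-H(a_1)\big).\tag{7}$$

*2) Contraction.* For $\gamma\in(0,1)$, the martingale $(1-\gamma)\nu+\gamma u$ has power at most $P_t$.

*3) Concatenation.* Running a martingale over an interval of length $T$ divides both its power and its cost by $T$. Suppose that a martingale of cost $A$ is followed by a strategy that depends measurably on its endpoint and has mean cost $A'$. Dividing the unit interval in the ratio $\sqrt A:\sqrt{A'}$ gives the total cost $(\sqrt A+\sqrt{A'})^2$.

## III. Relation to Existing Results

*1) Unlimited bandwidth.* The lower bound $\mathsf E\ge2d(\epsilon)$ appears in [3]. Continuous-time binary signaling driven by the receiver's posterior goes back to Turin [4]. Kostina *et al.* [5] treat general sources. Our results concern the $1/n$ term, which is absent when the number of channel uses is unlimited.

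*2) One bit with a deadline.* The closest work is by Bernhardsson and Gattami [6]. They reduce the case $M=2$ to a dynamic program, which they solve numerically for blocklengths up to 100, and they leave the case of several bits open. Theorem 1 gives the first two terms of the optimal energy for every $M$.

*3) Positive rates.* The Schalkwijk–Kailath scheme and its refinements (see [7]) give very fast error decay below capacity. Truong, Fong, and Tan [8] showed that, under an expected power constraint $P$, the $\epsilon$-capacity with feedback is $\frac12\ln(1+P/(1-\epsilon))$. These analyses do not resolve the energy to within $o(1/n)$.

*4) Martingale control.* Optimization over martingales that must end in $\{0,1\}$ has been studied for other costs in [9]–[11]. Our solution for one bit follows their method of separating variables and verifying the result by Itô's formula. Motion tangent to the level sets of a function is used by Larsson and Ruf [12] to control exit times. We apply that idea to the entropy in Appendix II.

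*5) Posterior-mean signaling.* The last phase of our code repeats a pulse-amplitude constellation with its posterior mean removed. Codes of this kind are studied in [13].

## IV. Evaluation of the Slope

### A. A Boundary-Value Problem

**Lemma 2.** *The problem*

$$x(1-x)\,v''(x)=-4\sqrt{v(x)},\qquad v(0)=v(1)=0,\tag{8}$$

*has exactly one solution that is continuous on $[0,1]$ and positive on $(0,1)$. It is concave and symmetric about $1/2$, and $c\triangleq v'(0)$ is finite.*

*Proof:* Such solutions are the positive fixed points of

$$(\mathcal Tf)(x)\triangleq\int_0^1\min\{x,z\}\,(1-\max\{x,z\})\,\frac{4\sqrt{f(z)}}{z(1-z)}\,dz.$$

Call a continuous $f$ regular if $f(x)/(x(1-x))$ is bounded above and away from zero. If $f$ is bounded and positive, then $\mathcal Tf$ is concave, positive, and at most a multiple of $h$, so $\mathcal T^2f$ is regular. Thus every solution is regular.

The map $\mathcal T$ preserves regularity, is monotone, and is homogeneous of degree $1/2$. It therefore contracts the complete metric $\sup|\ln(f/g)|$ on regular functions by the factor $1/2$. This gives existence and uniqueness. Symmetry follows from uniqueness. ∎

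By concavity, $v(x)\le c\min\{x,1-x\}$.

### B. An Arbitrary Number of Bits

**Theorem 3.** *For every $M\ge2$ and $0\le\epsilon<1-1/M$,*

$$2d(\epsilon)<\sqrt{J(M,\epsilon)}\le2d(\epsilon)+\sqrt c.\tag{9}$$

*Furthermore, $J(M,\epsilon)\to J(M,0)$ as $\epsilon\to0$,*

$$\sqrt{J(M,0)}\le2L+\frac{\sqrt c}{L}+\frac{c}{4L}\ln(1+2L^2),\tag{10}$$

*and $J(2,0)=v(1/2)$. In particular, $0<S_0(k,0)<2$ for every $k$, and $S_0(1,0)=8\ln^22/v(1/2)$.*

*Remark 2.* By (5) and (9), $S_0(k,\epsilon)\to2/(1-\epsilon)$ as $k\to\infty$ with $\epsilon$ fixed. If $k\to\infty$ before $R\to0$, the $\epsilon$-capacity in [8] gives $E_b^*/N_0=(1-\epsilon)(2^R-1)/R$, whose slope is 2. For $\epsilon>0$, the slope therefore depends on the order of the two limits.

The upper bounds rest on the following lemma, which prices one binary decision made ahead of further work.

**Lemma 4.** *Let $p^0\ne p^1$ be points of $\Delta_\epsilon$, from each of which there is a strategy of cost at most $y^2$. Put $m=\frac12\|p^1-p^0\|_1$, $p(q)=(1-q)p^0+qp^1$, and*

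$$\theta(q)=2\big[H(p(q))-(1-q)H(p^0)-qH(p^1)\big].$$

*Then there is a strategy from $p(q)$ of cost at most*

$$G(q)\triangleq y^2+2y\theta(q)+m^2v(q)\le\big(y+m\sqrt{v(q)}\big)^2.\tag{11}$$

*Proof:* Let $dq_s=\sqrt{q_s(1-q_s)}\,dB_s$ be the Wright–Fisher diffusion. It is absorbed in $\{0,1\}$ at a finite time $\tau$. The martingale $p(q_s)$ has power

$$f(q)=q(1-q)\sum_i\frac{(p^1_i-p^0_i)^2}{p_i(q)}=-\tfrac12q(1-q)\,\theta''(q).$$

We have $p_i(q)\ge q(p^1_i-p^0_i)$ and $p_i(q)\ge(1-q)(p^0_i-p^1_i)$. Hence $0<f\le(1-q)m+qm=m$ on $(0,1)$, and so $\theta\le2mh$. The inequality in (11) thus holds if $y=0$ or if $2h\le\sqrt v$. Assume it for now.

Map the time $s$ to $t=1-T_s$, where $T_s=\exp(-\int_0^sf/\sqrt G)$. In the new clock the power is $\sqrt G/T_s$, and cost accrues at the rate $f\sqrt G/T_s$ per unit of $s$. By (8), the process

$$\frac{G(q_s)}{T_s}+\int_0^s\frac{f\sqrt G}{T}$$

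has drift $2(f\sqrt G-yf-m^2\sqrt v)/T_s\le0$. It is a nonnegative local supermartingale on $[0,\tau)$.

After $\tau$, run the given strategy in the remaining time $T_\tau$, at a cost of at most $y^2/T_\tau$. If $y=0$, nothing remains to be done. By Fatou's lemma, the total cost is at most $G(q)$.

Finally, take $M=2$, $\epsilon=0$, and $y=0$. The strategy just constructed has cost at most $v(q)$. By (7) and Jensen's inequality, its cost is at least $4h(q)^2$. Hence $2h\le\sqrt v$, and the argument applies to every $y$. ∎

*Proof of Theorem 3:* Consider two messages, a *leader* and a *challenger*, and let $w$ be the barycentric mass of the challenger. A *duel* gives their combined mass to one of them and leaves the other masses unchanged. Its two outcomes differ only by a relabeling. In Lemma 4 we then have $m^2v(q)\le cw$. Placing a duel before a strategy of cost $y^2$ therefore gives a cost of at most

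$$\min\big\{(y+\theta)^2+cw,\ (y+\sqrt{cw})^2\big\}.\tag{12}$$

Start with the most likely message as leader, and let all other messages challenge the current winner in turn. By the second bound in (12) and the Cauchy–Schwarz inequality, this gives from every $p\in\Delta_\epsilon$ a strategy, measurable in $p$, with

$$\text{cost}\le cM\rho_\epsilon(p).\tag{13}$$

Next, let $p^{(K)}$ consist of a leader and a *pool* of $K$ messages, each of barycentric mass $w$. Put $t_K=2(H(p^{(K)})-H(a_1))$. The first bound in (12) gives a strategy from $p^{(K)}$ of cost at most $(t_K+e_K)^2$, where $e_0=0$ and

$$(t_K+e_K)^2=(t_K+e_{K-1})^2+cw.\tag{14}$$

The sequence $e_K$ increases and satisfies $e_K^2\le cwK$. Taking $w=1/M$ and $K=M-1$ proves the upper bound in (9).

If $\epsilon=0$, put $\ell=\ln(1/w)$. Then $t_K\ge2Kw\ell$, and (14) gives

$$e_K-e_{K-1}\le\frac{cw}{2t_K}\le\frac{c}{4K\ell}.\tag{15}$$

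Use $e_K^2\le cwK$ up to $K=\lfloor1/(w\ell^2)\rfloor\ge1$, and (15) afterwards. This yields

$$e_K\le\frac{\sqrt c}{\ell}+\frac{c}{4\ell}\ln(1+2Kw\ell^2),\tag{16}$$

which implies (10).

Contraction with $\gamma=M\epsilon'$ shows that $J(M,\epsilon)\le J(M,0)$. Concatenation with (13) shows that $\sqrt{J(M,0)}\le\sqrt{J(M,\epsilon)}+\sqrt{cM\epsilon}$. Together these prove the convergence as $\epsilon\to0$.

We turn to the strict inequality in (9). Write $d=d(\epsilon)$. By (7), a strategy from $u$ has cost $4d^2+\mathbb E\int_0^1(P_t-2d)^2dt$. Suppose that the second term vanishes along a sequence of strategies. By (7) and Doob's inequality, $H(\nu_t)-H(a_1)\to d(1-t)$ uniformly in $t$, in probability.

On $\Delta_\epsilon$, the function $H-H(a_1)$ is continuous and vanishes only at the vertices. Hence there are $t_0<1$ and $\delta>0$ such that, with probability tending to one, $\rho_\epsilon(\nu_{t_0})\ge\delta$ and $\rho_\epsilon(\nu_t)<1/2$ for all $t\ge t_0$. On this event, the most likely message does not change after $t_0$. But by the martingale property, the final decision differs from the most likely message at $t_0$ with probability $\mathbb E[\rho_\epsilon(\nu_{t_0})]\ge\delta-o(1)$. This is a contradiction.

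Lastly, let $M=2$ and $\epsilon=0$. Lemma 4 gives $J(2,0)\le v(1/2)$. Conversely, take any strategy, let $q_t$ be its first coordinate, and put $r=1-t+r_0$ with $r_0>0$. By (8), $v(q_t)/r$ has drift

$$\frac{v}{r^2}-\frac{2P_t\sqrt v}{r}\ge-P_t^2.$$

Stopping when $q_t$ leaves $(\delta,1-\delta)$ shows that the cost is at least $v(1/2)/(1+r_0)-v(\delta)/r_0$. Let $\delta\to0$ and then $r_0\to0$. ∎

### C. A Large Number of Bits

**Theorem 5.** *As $M\to\infty$, the expansion (4) holds with $c=v'(0)$. Equivalently,*

$$S_0(k,0)=2-\frac{c}{2\ln^22}\,\frac{\ln k}{k^2}+O\Big(\frac1{k^2}\Big).\tag{17}$$

*Proof:* See Appendix II. ∎

Here is the intuition. Scale time so that the mean power is one. To keep transmitting at that power when a time $r$ remains, the posterior must retain an entropy of $r/2$. By Fano's inequality, the leading message is then wrong with probability at least about $r/(2L)$. Overturning a wrong leader in time $r$ costs $c/r$ per unit of probability. Integrating over $1/L\le r\le1$ gives an excess cost of $c\ln L/(2L)$, which becomes $c\ln L$ on the unit interval.

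*Remark 3.* Duels alone give (10), whose second-order term in $J$ is $2c\ln L$. To gain the factor of two, the strategy in Appendix II cancels the entropy fluctuations of each duel by moving mass into and out of the pool.

### D. Numerical Results

A numerical solution of (8) gives $v(1/2)\approx5.415$ and $c\approx31.07$. These values are not used in any proof. They give $S_0(1,0)\approx0.71$, and a coefficient of about $32.3$ in (17). With this value of $c$, the nonasymptotic bound (10) gives $S_0(100,0)>1.96$.

## V. Concluding Remarks

With feedback and an expected energy constraint, each number of bits has its own wideband slope. At vanishing error probability, a short message costs nothing in minimum energy per bit, but the deadline makes it cost bandwidth. One function, the solution of (8), determines this cost both for a single bit and to second order for many bits.

We have not shown that the remainder in Theorem 1 is uniform in $k$, and we have no closed form for $J(M,0)$ when $M\ge3$. The fading channel of [2] is also not treated here.

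## Appendix I. Proof of Theorem 1

Throughout, $\epsilon=0$ in case (b), and $J=J(M,\epsilon)$. Constants $C$ depend only on $M$, $\epsilon$, and $\xi$. We use the maximum a posteriori decoder.

### A. The Posterior in Continuous Time

Let the receiver observe $dY(t)=X_j\,dt+dZ(t)$ during *slot $j$*, that is, for $j-1<t\le j$, where $Z$ is a Brownian motion. This adds only $n$ independent Brownian bridges, which the terminals can draw from their common randomness. It changes neither $E^*$ nor the posteriors at integer times.

Let $\mathcal F_t$ be generated by the remaining common randomness and the path up to time $t$. Let $\pi_t$ be the posterior of $W$ given $\mathcal F_t$. In slot $j$, the inputs assigned to the $M$ messages form an $\mathcal F_{j-1}$-measurable vector $x$. Put $\hat x_t=\langle\pi_t,x\rangle$.

The filtering theorem for a finite-valued signal [14, Ch. 9] states that $B_t=Y(t)-\int_0^t\hat x_s\,ds$ is an $(\mathcal F_t)$-Brownian motion, and that

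$$d\pi_t=\Gamma(\pi_t,x)\,dB_t,\qquad\Gamma_i(p,x)\triangleq p_i\,(x_i-\langle p,x\rangle).\tag{18}$$

The power $P_t$ of $\pi$ is thus the variance of $x$ under $\pi_t$. Since $H(\pi_t)$ has drift $-P_t/2$, we obtain the following form of (6):

$$\mathsf E=2\big(L-\mathbb E H(\pi_n)\big)+\Lambda,\qquad\Lambda\triangleq\mathbb E\int_0^n\hat x_t^2\,dt.\tag{19}$$

Let $A_j=\mathbb E[X_j^2|\mathcal F_{j-1}]$ and $\Lambda_j=\mathbb E[\int_{j-1}^j\hat x_t^2dt\,|\mathcal F_{j-1}]$. Then $(A_j-\Lambda_j)/2$ is the conditional mutual information of slot $j$, which lies between $0$ and $\frac12\ln(1+A_j)$. Hence

$$\frac{A_j^2}{2(1+A_j)}\le\Lambda_j\le A_j.\tag{20}$$

Within a slot, $d\hat x_t=P_t\,dB_t$. If the input is centered, meaning that $\langle\pi_{j-1},x\rangle=0$, it follows that

$$\Lambda_j=\int_0^1(1-s)\,\mathbb E[P_{j-1+s}^2|\mathcal F_{j-1}]\,ds\le\tfrac12\min\big\{\|x\|_\infty^4,\ A_j^2e^{4\|x\|_\infty^2}\big\}.\tag{21}$$

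The equality is an integrated form of the formula for the derivative of the minimum mean-square error [15]. For the inequality, note that $P_t\le\sum_i\pi_{t,i}x_i^2$. This sum is a martingale whose volatility is at most $2\|x\|_\infty$ times its value.

The vector $\Gamma(p,x)$ is bounded by $C\|x\|_\infty$ and is $C\|x\|_\infty$-Lipschitz in $p$. Therefore, within slot $j$,

$$\mathbb E\big[\|\Gamma(\pi_t,x)-\Gamma(\pi_{j-1},x)\|^2\,\big|\,\mathcal F_{j-1}\big]\le C\|x\|_\infty^4.\tag{22}$$

Finally, for $\epsilon>0$, expanding the relative entropy gives

$$L-\mathbb E H(\pi_n)=d(\epsilon)+d'(\epsilon)(P_e-\epsilon)+\mathbb E\,D(\pi_n\|a_{\hat W}).\tag{23}$$

### B. Achievability

Fix $\alpha,\gamma\in(0,1)$. The code has two phases, of lengths $n_1=(1-\alpha)n+O(1)$ and $n_2=n-n_1$. Their contributions to $\Lambda$ are denoted by $\Lambda^{(1)}$ and $\Lambda^{(2)}$. The first phase imitates a nearly optimal strategy. The second brings the posterior close enough to a vertex that the remaining error does not affect the $1/n$ term.

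*1) First phase.* Take a strategy of cost at most $J+\gamma$, and let $\nu=u+\int\sigma\,dB$ be its contraction by $\gamma$. With $\eta=\gamma\kappa/(2M)$, we have $\nu_{t,i}\ge\epsilon'+2\eta$ and $\rho_\epsilon(\nu_1)\le\gamma$.

Since $\|\sigma_t\|^2\le P_t$, the process $\sigma$ is in $L^4$. Approximate it in $L^4$ by a bounded adapted process $\tilde\sigma$ whose coordinates sum to zero and which is constant on each of $N$ equal intervals. Put $\tilde\nu=u+\int\tilde\sigma\,dB$. By Doob's inequality, $\tilde\nu$ approximates $\nu$ uniformly in probability. We can thus arrange that

$$\mathbb E\int_0^1\Big(\sum_i\frac{\tilde\sigma_{t,i}^2}{\max\{\tilde\nu_{t,i},\eta\}}\Big)^2dt\le J+2\gamma.\tag{24}$$

We can also arrange that, with probability at least $1-\gamma$, all coordinates of $\tilde\nu$ stay above $\epsilon'+3\eta/2$ and $\rho_\epsilon(\tilde\nu_1)\le2\gamma$.

Let $n_1$ be a multiple of $N$. The terminals generate $(\tilde\sigma,\tilde\nu)$ with the rescaled innovation $B_{n_1t}/\sqrt{n_1}$ as the driving Brownian motion. At the start of each of the $N$ blocks, they use common randomness to draw the next value of $\tilde\sigma$ from its conditional law given the past of $\tilde\sigma$ and of the driving motion. Future Brownian increments are independent of this past, so $(\tilde\sigma,\tilde\nu)$ has the intended law.

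In slot $j$, the encoder uses the current value of $\tilde\sigma$ and sends

$$x_i=\frac{\tilde\sigma_i}{\sqrt{n_1}\,\pi_{j-1,i}}.$$

It halts, and stays silent for the rest of the phase, at the first integer time at which $\min_i\pi_i<\epsilon'+\eta$.

These inputs are centered, satisfy $\|x\|_\infty=O(n^{-1/2})$, and give $\Gamma(\pi_{j-1},x)=\tilde\sigma/\sqrt{n_1}$. By (22) and Doob's inequality, the maximum of $\|\pi_t-\tilde\nu_{t/n_1}\|^2$ up to the halting time has mean $O(1/n)$. The halting probability is therefore at most $\gamma+o(1)$. By (21), (24), and bounded convergence, for large $n$,

$$2n_1\Lambda^{(1)}\le J+3\gamma,\qquad\mathbb E|\rho_\epsilon(\pi_{n_1})|\le C\gamma.\tag{25}$$

The volatility of $\pi$ is $O(n^{-1/2})$, so the probability that $\pi$ moves by $\eta/2$ within some slot is exponentially small. Outside this exceptional event,

$$\min_i\pi_{n_1,i}\ge\epsilon'+\eta/2.\tag{26}$$

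*2) A reference process for the second phase.* Number the remaining slots $j=1,\dots,n_2$. Let $\beta=16$ in case (a) and $\beta=8\xi+8$ in case (b). Put $g_j=\beta/(n_2+1-j)$ and $\iota=(1,2,\dots,M)$. Let $b$ start from a distribution $b_0$ with $\mathbb E\rho_0(b_0)\le C\gamma$, and let it solve

$$db=\sqrt{g_j}\,\Gamma(b,\iota)\,dB\qquad\text{in slot }j.$$

By Itô's formula, $\sqrt{b_ib_l}$ has drift $-\frac18g_j(i-l)^2\sqrt{b_ib_l}$. Moreover,

$$\rho_0(b)\le\sum_{i<l}\sqrt{b_ib_l}\le M^2\sqrt{\rho_0(b)},\qquad\sum_{l<j}g_l\ge\beta\ln\frac{n_2+1}{n_2+2-j}.$$

Hence, from the start of slot $j$ onwards, $\mathbb E\rho_0(b)$ is at most

$$\bar\rho_j\triangleq C\sqrt\gamma\,\Big(\frac{n_2+2-j}{n_2+1}\Big)^{\beta/8}.$$

Since $\beta\ge16$, this gives

$$\sum_jg_j^2\bar\rho_j\le\frac{C\sqrt\gamma}{n_2},\qquad\mathbb E\rho_0(b_{\rm end})\le Cn_2^{-\beta/8}.\tag{27}$$

*3) Second phase, case (b).* Take $b_0=\pi_{n_1}$, and in slot $j$ send $\sqrt{g_j}\,\iota$ minus its posterior mean. By (18), the posterior equals $b$. Its power is at most $M^2g_j\rho_0(b)$. By (21) and (27), $\Lambda^{(2)}\le C\sqrt\gamma/n_2$, and $P_e\le n^{-\xi}$ for large $n$. Now (19) and (25) give

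$$\limsup_{n\to\infty}\,2n\big(\mathsf E-2d(\epsilon)\big)\le\frac{J+3\gamma}{1-\alpha}+\frac{C\sqrt\gamma}{\alpha}.\tag{28}$$

*4) Second phase, case (a).* We aim at a slightly perturbed error probability $\tilde\epsilon=\epsilon+O(n^{-1/2})$. Let $\tilde\epsilon'$, $\tilde\kappa$, and $\tilde a_i$ be the corresponding quantities. If (26) fails, the encoder stays silent. Otherwise $\pi_{n_1}\in\Delta_{\tilde\epsilon}$ for large $n$, and we define $b_0$ by $\pi_{n_1}=\tilde\epsilon'\mathbf 1+\tilde\kappa b_0$.

In slot $j$, send

$$x_i=\tilde\kappa\sqrt{g_j}\,\Gamma_i(b,\iota)/\pi_i,$$

with $b$ and $\pi$ evaluated at the start of the slot. Halt at the first integer time at which $\min_i\pi_i<\epsilon'/2$. These inputs are centered. Since $\|\Gamma(b,\iota)\|\le C\rho_0(b)$, they satisfy $\mathbb E\|x\|_\infty^4\le Cg_j^2\bar\rho_j$.

Until the halting time, $\pi-\tilde\epsilon'\mathbf 1-\tilde\kappa b$ is a martingale whose volatility vanishes at the start of each slot. Within slot $j$, the mean-square displacement of $b$ is at most $Cg_j\bar\rho_j$. Together with (22), this bounds the mean-square volatility of the martingale by $Cg_j^2\bar\rho_j$. By (27), its stopped value has mean square at most $C\sqrt\gamma/n_2$.

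Halting requires this martingale to have norm at least $\epsilon'/4$, so the halting probability is also at most $C\sqrt\gamma/n_2$. Using (21) and (27), we conclude that for some $\omega=C\sqrt\gamma/\alpha$ and all large $n$,

$$\Lambda^{(2)}\le\frac\omega n,\qquad\mathbb E\|\pi_n-\tilde a_{\hat W}\|^2\le\frac\omega n.$$

Here we used that $\tilde a_{\hat W}$ is a vertex nearest to $\pi_n$. In particular, $|P_e-\tilde\epsilon|\le\sqrt{\omega/n}$.

We have $D(p\|\tilde a_i)\le\|p-\tilde a_i\|^2/\tilde\epsilon'$, and $d$ is convex. Hence (19) and (23), the latter applied at $\tilde\epsilon$, give

$$\mathsf E\le2d(P_e)+\Lambda^{(1)}+C\omega/n.$$

The two choices $\tilde\epsilon=\epsilon\pm\sqrt{\omega/n}$ produce error probabilities on opposite sides of $\epsilon$, both within $2\sqrt{\omega/n}$ of it. Randomize between the two codes so that the error probability is exactly $\epsilon$. By Taylor's theorem, the average of $d(P_e)$ is then at most $d(\epsilon)+C\omega/n$. Thus (28) holds in this case too.

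Letting $\gamma\to0$ and then $\alpha\to0$ in (28) completes the achievability proof.

### C. Converse

Let $\epsilon_n=\epsilon$ in case (a) and $\epsilon_n=n^{-\xi}$ in case (b). In both cases $d(\epsilon_n)=d(\epsilon)+o(1/n)$. Consider $(n,M,\epsilon_n)$ codes along a subsequence on which $n(\mathsf E-2d(\epsilon))$ is bounded above. Fano's inequality and (19) give

$$\Lambda\le\mathsf E-2d(\epsilon)+o(1/n)=O(1/n),\qquad\mathbb EH(\pi_n)\to H(a_1).$$

It suffices to prove that $\liminf2n\Lambda\ge J$.

The distance from $\pi_n$ to the vertices of $\Delta_\epsilon$ vanishes in probability. For $\epsilon>0$ this follows from (23), because $d'(\epsilon)<0$ and $P_e\le\epsilon$. For $\epsilon=0$ it follows from $\mathbb EH(\pi_n)\to0$. Since $(\epsilon'-\pi_{t,i})^+$ is a submartingale, we also have

$$\max_{t,i}\,(\epsilon'-\pi_{t,i})^+\to0\quad\text{in probability}.\tag{29}$$

The posterior itself may have a large cost, because the code can assign large amplitudes to unlikely messages. We remove these amplitudes first and then turn the result into a strategy.

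*1) Truncation.* Fix $\eta,\delta\in(0,1)$. In slot $j$, set

$$\tilde x_i=x_i\,1\{\pi_{j-1,i}\ge\eta,\ A_j\le\delta\},\qquad\mu_t=u+\int_0^t\Gamma(\pi_s,\tilde x)\,dB_s.$$

Since $\Gamma$ is linear in $x$, the squared volatility of $\pi-\mu$ is at most $C\sum_i\pi_i^2(x_i-\tilde x_i)^2$. We bound the expected time integral of this sum.

By (20), the slots with $A_j>\delta$ contribute at most

$$\sum_j\mathbb E\big[A_j1\{A_j>\delta\}\big]\le2(1+1/\delta)\Lambda.$$

For the coordinates with $\pi_{j-1,i}<\eta$, use $\pi_i^2x_i^2\le2\Gamma_i(\pi,x)^2+2\pi_i^2\hat x^2$. The martingale $\pi_i$ takes values in $[0,1]$. Its expected quadratic variation after the first integer time at which it is below $\eta$ is therefore at most $\eta$. These coordinates thus contribute at most $2M\eta+2\Lambda$. By Doob's inequality,

$$\limsup_{n\to\infty}\mathbb E\max_t\|\pi_t-\mu_t\|^2\le C\eta.\tag{30}$$

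Let $Q_t=\sum_i\pi_{t,i}\tilde x_i^2$. It is an upper bound on $\sum_i\Gamma_i(\pi_t,\tilde x)^2/\pi_{t,i}$, and it vanishes in slot $j$ unless $A_j\le\delta$. Within the slot it is a martingale that starts at or below $A_j$. Since $\tilde x_i^2\le A_j/\eta$, its volatility is at most $(A_j/\eta)(\sqrt{A_j/\eta}+|\hat x_t|)$. Using $\Lambda_j\le A_j$, we get

$$\mathbb E[Q_t^2|\mathcal F_{j-1}]\le(1+4\delta/\eta^3)\,A_j^2\,1\{A_j\le\delta\}.$$

The lower bound in (20) now gives

$$\mathbb E\int_0^nQ_t^2\,dt\le2(1+\delta)(1+4\delta/\eta^3)\,\Lambda.\tag{31}$$

*2) Conversion to a strategy.* Fix $\gamma\in(0,1)$ and put $\gamma'=\gamma\kappa/(2M)$. Let $\tau$ be the first time at which $\|\mu_t-\pi_t\|_\infty\ge\gamma'$ or $\min_i\pi_{t,i}\le\epsilon'-\gamma'$, with $\tau=n$ if there is no such time. Define $\nu_t=(1-\gamma)\mu_{t\wedge\tau}+\gamma u$. For $t\le\tau$,

$$\nu_{t,i}\ge(1-\gamma)\pi_{t,i}-\gamma'+\gamma/M\ge\max\{(1-\gamma)\pi_{t,i},\ \epsilon'\}.$$

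Thus $\nu$ stays in $\Delta_\epsilon$ and has power at most $Q_t$. Rescale it to the unit interval and concatenate it with the strategy in (13). By (31),

$$\sqrt J\le\sqrt{2n\Lambda(1+\delta)(1+4\delta/\eta^3)}+\sqrt{cM\,\mathbb E\rho_\epsilon(\nu_n)}.$$

By (29) and (30), $\limsup\mathbb P[\tau<n]\le C\eta/\gamma^2$. On $\{\tau=n\}$, we have $\|\nu_n-\pi_n\|\le C\gamma$. Hence

$$\limsup_{n\to\infty}\mathbb E\rho_\epsilon(\nu_n)\le C(\gamma+\eta/\gamma^2).$$

Letting $n\to\infty$, $\delta\to0$, $\eta\to0$, and $\gamma\to0$, in this order, gives $\liminf2n\Lambda\ge J$. ∎

## Appendix II. Proof of Theorem 5

In this appendix $\epsilon=0$, $M$ is large, and all implied constants are absolute.

### A. Achievability

We construct a better strategy from the state $p^{(K_0)}$ with $w=1/M$ and $K_0=\lfloor M/8\rfloor$, and insert it into the recursion (14). The entropy $H_0$ of this state lies in $[L/9,\,L/8+1]$.

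*1) Duels with deterministic entropy.* Consider states with a leader of mass $(1-s)(1-q)$, a challenger of mass $(1-s)q$, and a pool of $K$ messages, each of mass $w=s/K$. With $\ell=\ln(1/w)$, the entropy and its derivative in $s$ are

$$H=h(s)+s\ln K+(1-s)h(q),\qquad\partial_sH=\ell+\ln(1-s)-h(q).$$

A volatility vector with components $(\dot q,\dot s)$ has power

$$\frac{(1-s)\,\dot q^2}{q(1-q)}+\frac{\dot s^2}{s(1-s)}.$$

We choose

$$\dot q=\sqrt{\frac{q(1-q)}{f}},\qquad\dot s=-\frac{(1-s)h'(q)}{\partial_sH}\,\dot q,\qquad f=(1-s)\Big(1+\frac{q(1-q)h'(q)^2}{s\,(\partial_sH)^2}\Big).$$

This vector field has power one and is tangent to the level sets of $H$. It is smooth on the open set where $0<q<1$, $0<s<1$, and $\partial_sH>0$.

Let the vector of masses solve the driftless stochastic differential equation with this volatility. Then $H$ has no martingale part, so $H_t=H_0-t/2$. At time zero, and whenever $q$ reaches $0$ or $1$, move one message from the pool into the role of challenger. This is only a relabeling, and it changes neither the distribution nor $w$.

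Run the process until the time $T_0=2(H_0-1)$, at which $H=1$. If $w$ reaches $L^4/M$ earlier, declare a *failure* and freeze the process.

We check that this is well defined. Until failure, $\ell\ge\ell_0\triangleq L-4\ln L$. We also have

$$s\ell\le H\le s(\ell+1)+\ln2,\qquad\ell\le L+\ln(1/s).$$

Since $1\le H\le H_0$, these inequalities imply $1/(4L)\le s\le1/2$ for large $M$. It follows that

$$\partial_sH\ge\ell_0-2\ln2,\qquad\tfrac12\le f\le2,\qquad K=\frac sw\ge\frac{M}{4L^5}\ge2.$$

The solution is a bounded martingale, so it has a limit when it exits the open set. By the bounds above, it can exit only through $q\in\{0,1\}$, and a new challenger is then available. There are at most $M$ duels.

The mass $w$ is a nonnegative martingale that starts at $1/M$. The failure probability is therefore at most $L^{-4}$.

*2) The duel in progress at time $T_0$.* Let $F=(1-s)q(1-q)$. This is the product of the two dueling masses divided by their sum. As a function of the masses, its second derivative along the volatility vector is $-2(1-s)\dot q^2$. Hence $F$ has drift $-F/f\le-F/2$.

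During a duel, $s$ is a martingale. When a new duel starts, $F$ increases by at most $w$ and $s$ decreases by $w$. Thus, until failure, $F+s$ has no upward jumps and has drift at most

$$-\tfrac12(F+s)+\tfrac12s\le-\tfrac12(F+s)+\frac{H_t}{2\ell_0}.$$

Multiplying by $e^{t/2}$ and stopping at failure, we obtain

$$\mathbb E\big[F_{T_0}1\{\text{no failure}\}\big]\le e^{-T_0/2}+\int_0^\infty e^{-r/2}\,\frac{1+r/2}{2\ell_0}\,dr=O(1/L).\tag{32}$$

*3) Completion.* From the state reached at time $T_0$, finish the current duel by Lemma 4, and then exhaust the pool as in (14). Since $v(q)\le2cq(1-q)$, the cost is at most

$$(2H+e_K)^2+2cF.$$

After a failure, this is $O(L^2)$ by (16). Otherwise $H=1$ and $Kw\ell\le1$, so (16) gives

$$e_K\le\bar e\triangleq\frac{\sqrt c}{\ell_0}+\frac{c}{4\ell_0}\ln(1+2\ell_0)=\frac{c\ln L}{4L}+O(1/L).$$

By (32), the mean cost of the completion is at most $(2+\bar e)^2+O(1/L)$.

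The process of step 1 has cost at most $T_0^2$ when rescaled to the unit interval. By concatenation, there is a strategy from $p^{(K_0)}$ whose cost has square root at most

$$T_0+2+\bar e+O(1/L)=t_{K_0}+\bar e+O(1/L).$$

We may therefore restart (14) from $e_{K_0}=\bar e+O(1/L)$. By (15), the remaining steps, up to $K=M-1$, add at most $\frac{c}{4L}\ln(M/K_0)=O(1/L)$. Hence

$$\sqrt{J(M,0)}\le2L+\frac{c\ln L}{4L}+O(1/L).$$

Squaring gives the upper bound in (4).

### B. Converse

Take a strategy from $u$ with finite cost, and run it on $[0,T]$ with $T=2L$. By (7), its power now has mean one over this interval. Its original cost is therefore

$$T^2+T(\Xi_++\Xi_-),\tag{33}$$

where

$$\Xi_+\triangleq\mathbb E\int_0^T\big((P_t-1)^+\big)^2dt,\qquad\Xi_-\triangleq\mathbb E\int_0^T\big((1-P_t)^+\big)^2dt.$$

Let $r_0=c/L$ and $r=T-t+r_0$. We use only the final interval, on which $r_0\le r\le1$. Put $x_t=\min\{1/2,\rho_0(\nu_t)\}$. Since $v(1/2)\ge4\ln^22>1$, there is a unique $z_r\in(0,1/2)$ with $v(z_r)=r^2$.

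*1) Late uncertainty forces high power.* For $0\le x\le1/2$, define

$$\lambda(r,x)=\Big(\frac{\sqrt{v(x)}}{r}-1\Big)^+,\qquad\Phi(r,x)=\int_0^{1/2}\min\{x,z\}\,\frac{4\lambda(r,z)}{z(1-z)}\,dz.$$

Then $\Phi\ge0$, $\Phi(r,0)=0$, $\partial_x\Phi(r,1/2)=0$, and $x(1-x)\,\partial_x^2\Phi=-4\lambda$. By (8) and integration by parts,

$$-\partial_r\Phi=\frac1{r^2}\int_{z_r}^{1/2}\min\{x,z\}\,\big(-v''(z)\big)\,dz=\lambda^2+2\lambda+\frac{\min\{x,z_r\}\,v'(z_r)}{r^2}.\tag{34}$$

At most one coordinate of $\nu_t$ exceeds $1/2$. Hence

$$\Phi(r,x_t)=\Phi(r,\tfrac12)+\sum_i\Big[\Phi\big(r,\min\{\tfrac12,1-\nu_{t,i}\}\big)-\Phi(r,\tfrac12)\Big].$$

Each summand is continuously differentiable in $(r,\nu_{t,i})$. Its second derivative in $\nu_{t,i}$ is bounded, and is continuous except at $1/2$. Itô's formula therefore applies.

Since $\sum_i\sigma_i=0$, the Cauchy–Schwarz inequality gives $\sigma_i^2\le\nu_i(1-\nu_i)P_t$. The drift of $\Phi(r,x_t)$ is thus at least $-\partial_r\Phi-2\lambda P_t$. Moreover,

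$$2\lambda P_t\le\lambda^2+2\lambda+\big((P_t-1)^+\big)^2.$$

The process $\Phi(r,x_t)$ starts nonnegative and ends at zero. Taking expectations and using (34), we obtain

$$\Xi_+\ge\mathbb E\int_{r_0}^1\frac{\min\{x_t,z_r\}\,v'(z_r)}{r^2}\,dr.\tag{35}$$

*2) Early certainty forces low power.* Let $N_t=\mathbb E[\int_t^T(1-P_s)^+ds\,|\mathcal F_t]$. By (7),

$$2H(\nu_t)\ge r-r_0-N_t.$$

Put $L'=L+\ln L$. If $x_t<1/2$, then Fano's inequality and the bound $h(x)\le x\ln L+1/L$ give $H(\nu_t)\le x_tL'+1/L$. Also, $2/L\le r_0$ because $c\ge2v(1/2)>2$, and $z_r\ge r^2/c\ge r/L$. Combining these bounds,

$$\min\{x_t,z_r\}\ge\frac{r-2r_0-N_t}{2L'}.\tag{36}$$

If $x_t=1/2$, then (36) follows from $z_r\ge r/L$ alone.

*3) Combining the two bounds.* By concavity, $z_r\le r^2/(2v(1/2))$. By (8) and $v(z)\le cz$, we have $0\le c-v'(z_r)\le16\sqrt{cz_r}=O(r)$. Furthermore, Fubini's theorem and the Cauchy–Schwarz inequality give

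$$\int_{r_0}^1\frac{\mathbb EN_t}{r^2}\,dr\le\mathbb E\int_{r_0}^1\frac{(1-P_t)^+}{r}\,dr\le\sqrt{\Xi_-/r_0}.$$

Substituting (36) into (35) therefore yields

$$\Xi_+\ge\frac{1}{2L'}\Big(c\ln\frac1{r_0}-O(1)-c\sqrt{\Xi_-/r_0}\Big).$$

Add $\Xi_-$ to both sides and minimize the right-hand side over $\Xi_-\ge0$. This gives

$$\Xi_++\Xi_-\ge\frac{c\ln L-O(1)}{2L'}-\frac{c^2}{16\,r_0L'^2}=\frac{c\ln L}{2L}-O(1/L).$$

By (33), the cost is at least $4L^2+c\ln L-O(1)$. This proves (4), and (17) follows from (5). ∎
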